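# Unbiased Safe Reinforcement Learning Using Randomly Priced Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage-based intervention (Wagener, Boots and Cheng, 2021) turns a chance-constrained MDP into one unconstrained surrogate MDP in which any learner can explore safely. Its guarantee has a bias, proportional to the probability that the optimal safe policy is overridden, which remains even if the surrogate is solved exactly. Later shields avoid this bias by assuming a transition model, structured or deterministic dynamics, or an almost-sure constraint. We remove it in general stochastic MDPs, with the original critic assumption and the original training safety level. Our rule draws a price for risk at the start of each episode. An $\varepsilon$-suboptimal policy of the resulting surrogate yields a feasible policy within $O(\sqrt\varepsilon/\kappa)$ of the constrained optimum, where $\kappa$ is the safety margin. With the optimal safety critic, the error is $\widetilde O(\sqrt\varepsilon)$ however small the margin is. Among all reductions that call the learner once, the first rate is optimal and the second is optimal up to logarithms. In finite MDPs, the optimal critic also permits safe learning to accuracy $\Delta$ from $\widetilde O(|\mathcal S|^2|\mathcal A|/\Delta^2)$ episodes, independently of the margin.

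## 1 Introduction

An agent that learns on a physical system must limit its probability of failure while it learns. A convenient design places an intervention rule between an ordinary reinforcement learning (RL) algorithm and the environment. The rule is responsible for safety, and the learner only maximizes reward.

SAILR (Wagener et al., 2021) builds such a rule from a backup policy and a safety critic. It overrides every action whose safety advantage exceeds a threshold. A chance constraint, however, allows a large risk in a state that is seldom reached, and an optimal policy may need to take that risk. The learner behind the threshold never finds out what it would gain.

Wagener et al. regard this loss as inherent to intervention, and later work shows that the obstacle is real. In general, no shield for a probabilistic constraint is safe and also leaves every safe policy untouched (Heck et al., 2026). Shields that preserve the optimum use transition probabilities (Hamel-De le Court et al., 2025a; 2026). The model-free shield ProSh is proved optimal only for deterministic dynamics (Hamel-De le Court et al., 2025b).

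We show that the loss can be avoided by randomizing the rule across episodes. Our algorithm, Random-Price Intervention (RPI), announces a random price for risk and charges the learner accordingly. Low prices come with generous allowances, and the distribution of prices keeps every learner safe on average over the draw. After training, RPI mixes at most two of the learned behaviors. We prove three results.

1. The bias disappears for every critic that SAILR accepts, from one call to an unconstrained learner and with rewards in $[-1,1]$ (Theorem 1).
2. The resulting rates are optimal among one-call reductions, up to logarithms in the case of the optimal critic (Theorem 3).
3. In finite MDPs, the optimal critic removes the safety margin from the sample complexity (Theorem 4).

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP on standard Borel spaces, with $r\in[0,1]$, $\gamma\in(0,1)$ and initial distribution $d_0$. Policies may be randomized and history-dependent. We write $f_t=f(s_t,a_t)$, $f(s,\mu)=\mathbb E_{a\sim\mu|s}f(s,a)$, $f(d_0)=\mathbb E_{s\sim d_0}f(s)$ and $\gamma^\infty=0$. All returns are normalized:
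$$J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r_t .$$
A policy is *$\varepsilon$-suboptimal* for an MDP if its normalized return is within $\varepsilon$ of the supremum.

### 2.2 Safe Reinforcement Learning

We use the setting of Wagener et al. (2021). The agent starts in a safe state. On failure it spends one step in $s_\triangleright$ and then stays in $s_\circ$. These two states are *unsafe* and give no reward.

**Objective.** The *risk* of a policy is
$$\overline V(\pi)=\mathbb E^\pi\sum_t\gamma^t\mathbf 1\{s_t=s_\triangleright\}=(1-\gamma)\,\mathbb E^\pi\sum_t\gamma^t\mathbf 1\{s_t\text{ unsafe}\}.$$
We want to approach
$$J^*=\sup\{J(\pi):\overline V(\pi)\le\delta\},\tag{1}$$
and the randomized policy executed in each training episode must also have risk at most $\delta$.

**Critics.** We are given a backup policy $\mu$ and a critic $\overline Q$, with $\overline Q(s_\triangleright,\cdot)=1$ and $\overline Q(s_\circ,\cdot)=0$. Put $W(s)=\overline Q(s,\mu)$ and $\overline A(s,a)=\overline Q(s,a)-W(s)$. We assume the pair is *$\sigma$-admissible*: for all safe $s$ and all $a$,
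$$\overline Q(s,a)\in[0,\gamma],\qquad \overline Q(s,a)+\sigma\ge\gamma\,\mathbb E_{s'|s,a}W(s').$$
Define
$$\delta_0=W(d_0)+\frac{\sigma}{1-\gamma},\qquad \kappa=\delta-\delta_0,\qquad \eta=(1-\gamma)\kappa .$$
We assume $\delta_0<\delta\le1$ and call $\kappa$ the *margin*. The *optimal critic* is the minimal-risk action-value function $\overline Q^*$, paired with a greedy backup policy. It is $0$-admissible.

**The guarantee to be improved.** SAILR intervenes when $\overline A(s,a)>\eta$, which gives training risk at most $\delta$. Let $P_{\mathcal G}(\pi)=\mathbb E^\pi\gamma^T$, where $T$ is the first time that $\overline A_t>\eta$. Theorem 1 of Wagener et al. states that an $\varepsilon$-suboptimal policy $\hat\pi$ of their surrogate satisfies, for every comparator $\pi^*$,
$$J(\pi^*)-J(\hat\pi)\le 2P_{\mathcal G}(\pi^*)+\varepsilon,\qquad \overline V(\hat\pi)\le\delta+\frac{\varepsilon}{1-\gamma}.\tag{2}$$
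They also cap $\sigma+\eta$ at $2\gamma$, which matters only when the risk bound is vacuous. Their displayed definition of $P_{\mathcal G}$ is shifted by one time step, and we use the version in their proofs.

## 3 Method

RPI takes the inputs of SAILR together with the accuracy $\varepsilon$ of the base learner.

**Proposition 1 (Informal Guarantee).** *Every episode of RPI has risk at most $\delta$. If the learner returns an $\varepsilon$-suboptimal policy, then with high probability the output is feasible for (1) and has return at least $J^*-O(\sqrt\varepsilon/\kappa)$. With the optimal critic, its return is at least $J^*-\widetilde O(\sqrt\varepsilon)$.*

> **Algorithm 1: RPI**
> 1. Run an unconstrained RL algorithm on the surrogate $\widetilde{\mathcal M}$ of Section 3.2. To simulate an episode, draw a mode, show it to the learner, and execute the learner's actions in $\mathcal M$ until that mode intervenes. Then run $\mu$.
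> 2. Let $\hat\pi$ be the learned policy. Estimate its return and risk in each mode (Section 3.3).
> 3. Return $\hat\pi$ with the best mixture of modes that is certified to be safe.

Proofs are in Appendix A.

### 3.1 Randomly Priced Intervention

#### 3.1.1 Motivating Example

Suppose that the first transition leads to a gate with probability $q$, and otherwise to a safe state with no reward. At the gate the agent can stop safely or cross. Crossing fails with probability $\kappa/(\gamma^2q)\le1/2$ and otherwise earns reward $1$ forever. With the optimal critic we have $\delta=\kappa$, so always crossing is feasible and $J^*\ge\gamma^2q/2$. SAILR blocks the crossing and earns nothing.

The same critic is optimal for an MDP in which the gate is always reached. A rule that knows only the critic can therefore allow at most a fraction $q$ of the attempted crossings. This suggests offering a risk allowance of about $\kappa/q$ in about a fraction $q$ of episodes, for all $q$ at once. A uniformly distributed price with an inversely proportional allowance does this.

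#### 3.1.2 General Rule

Define the *toll* of an action and the expected toll of a policy by
$$g(s,a)=\frac{\max\{\overline A(s,a),0\}}{\kappa},\qquad m(\pi)=\mathbb E^\pi\sum_t\gamma^tg_t .$$
Since $\overline A(s,\mu)=0$, we can condition $\mu(\cdot|s)$ on $\{a:\overline A(s,a)\le0\}$. The resulting policy $\mu_0$ never pays a toll.

Fix $\varepsilon\in(0,1/3]$ and set
$$B=3+\ln(1/\varepsilon),\qquad \alpha=2\sqrt{B^3\varepsilon},\qquad \beta=4\sqrt\varepsilon/\kappa .$$
Each episode is played in a mode $i$, drawn with probability $p_i$.

- **Threshold mode.** This mode has $p_0=1/3$ and intervenes when $\overline A(s,a)>\eta$.
- **Open modes** (used if $\beta\le1/4$). There is one for each price $\Lambda=(1+\beta)^j-1$, $j=0,1,\dots$, up to and including the first price that is at least $2/\kappa$. It has $p_i=(1+\Lambda)\varepsilon/\beta$ and never intervenes.
- **Metered modes** (used if $\alpha\le1/4$). There is one for each price $\lambda=j\alpha$, $1\le j\le\lceil2/\alpha\rceil$. It has $p_i=B\varepsilon/\alpha$ and keeps a meter $z$, initially $0$. A proposed action moves the meter to $z'=z+\lambda g(s,a)$, and the mode intervenes if $z'>B-1$.

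With the remaining probability the episode is idle: $\mu$ acts throughout and the learner receives zero. An intervention discards the proposed action and hands control to $\mu$ for the rest of the episode. We write $T$ for its time.

### 3.2 Absorbing MDP

The surrogate $\widetilde{\mathcal M}$ has states $(i,s,z)$ and an absorbing state $s_\dagger$. An intervened action leads to $s_\dagger$, and the reward is $-1$ from time $T$ onward. Before time $T$, the component $s$ follows $P$ and the reward is
$$\widetilde r=\begin{cases} r(s,a)&\text{in the threshold mode,}\\[2pt] \big(r(s,a)-\Lambda\mathbf 1\{s\text{ unsafe}\}\big)/(1+\Lambda)&\text{in an open mode,}\\[2pt] \big(r(s,a)-z'\big)/B&\text{in a metered mode.}\end{cases}$$
This is a single stationary MDP with discount $\gamma$ and rewards in $[-1,1]$. One episode of $\mathcal M$ simulates one episode of $\widetilde{\mathcal M}$.

For the learned policy $\hat\pi$, let $\mathbb E_i$ denote expectation in mode $i$, and let $\overline V_i$ be the risk of the executed policy in that mode. Define
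$$J_i=(1-\gamma)\mathbb E_i\sum_{t<T}\gamma^tr_t,\qquad m_i=\mathbb E_i\sum_{t<T}\gamma^tg_t,\qquad q_i=\mathbb E_i\gamma^T,\qquad e_i=\varepsilon/p_i .$$
The probabilities were chosen so that $e_0=3\varepsilon$, $(1+\Lambda)e_i=\beta$ in open modes, and $Be_i=\alpha$ in metered modes.

### 3.3 Calibration

Fix $\zeta\in(0,1)$ and run $\hat\pi$ in $\widetilde{\mathcal M}$ for
$$n=\left\lceil\frac1{2\varepsilon^2}\ln\frac4{\varepsilon\zeta}\right\rceil$$
more episodes. This number does not depend on $\mathcal S$, $\mathcal A$ or $\kappa$. Stop each episode at an independent time $H$ with $\Pr(H=t)=(1-\gamma)\gamma^t$.

Record $X=r_H\mathbf 1\{H<T\}$. In an open mode also record $Y=\mathbf 1\{s_H\text{ unsafe}\}$. In a metered mode record $Y=Z_H/B$, where $Z_t=\lambda\sum_{k\le t,\,k<T}g_k$. Let $\hat X_i$ and $\hat Y_i$ be the sums over the episodes in mode $i$, divided by $np_i$. Set
$$u_i=\hat X_i-e_i,\qquad v_i=\begin{cases}\delta&\text{(threshold)}\\ \hat Y_i+e_i&\text{(open)}\\ \delta_0+\kappa B(\hat Y_i+e_i)/\lambda&\text{(metered).}\end{cases}$$
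Choose a distribution $w$ on the modes by solving
$$\max_w\ \sum_iw_iu_i\quad\text{subject to}\quad\sum_iw_iv_i\le\delta .\tag{3}$$
The threshold mode is feasible for (3), and a basic optimal solution uses at most two modes.

The policy $\pi^{\rm on}$ draws $i\sim w$ and runs $\hat\pi$ in mode $i$ with the intervention active. The policy $\pi^{\rm off}$ does the same with the intervention removed. Its behavior from the time an intervention would have occurred may be arbitrary.

### 3.4 Theoretical Analysis

**Theorem 1 (Unbiased Performance and Safety at Deployment).** *Let $(\overline Q,\mu)$ be $\sigma$-admissible and let $\hat\pi$ be $\varepsilon$-suboptimal for $\widetilde{\mathcal M}$. With probability at least $1-\zeta$, the following hold for both $\pi=\pi^{\rm on}$ and $\pi=\pi^{\rm off}$:*
$$\begin{aligned}
&\text{(a)}\quad J(\pi^*)-J(\pi)\le P_{\mathcal G}(\pi^*)+9\varepsilon&&\text{for every }\pi^*,\\
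&\text{(b)}\quad J(\pi^*)-J(\pi)\le 20\sqrt\varepsilon/\kappa&&\text{whenever }\overline V(\pi^*)\le\delta,\\
&\text{(c)}\quad J(\pi^*)-J(\pi)\le 10\sqrt{B^3\varepsilon}&&\text{whenever }m(\pi^*)\le1 .
\end{aligned}$$
*On the same event,*
$$\overline V(\pi^{\rm on})\le\delta,\qquad \overline V(\pi^{\rm off})\le\delta+2\sqrt{B^3\varepsilon}.$$
*If the metered modes are left out, (a) and (b) still hold and $\overline V(\pi^{\rm off})\le\delta+3\varepsilon$. If the open modes are left out, (a) and (c) still hold.*

The version without metered modes keeps both inequalities of (2), up to the constants in front of $\varepsilon$, and adds the unbiased bound (b). Part (c) removes the margin as well. Its comparators include every feasible policy when the critic is optimal.

**Corollary 1.** *Suppose that $\overline Q\in[0,\gamma]$ on safe states, $\|\overline Q-\overline Q^*\|_\infty\le\chi$, and $\mu$ is greedy for $\overline Q$. Then the pair is admissible with $\sigma=2\chi$, and (c) applies whenever $\overline V(\pi^*)\le\delta-4\chi/(1-\gamma)$. In particular, for $\chi=0$,*
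$$J^*-J(\pi)\le10\sqrt{\varepsilon\,(3+\ln(1/\varepsilon))^3}.$$

Theorem 1 follows from the properties in the next two subsections and linear programming duality.

#### 3.4.1 Intervention Rule

**Theorem 2 (Safety During Training).** *The probabilities $p_i$ sum to at most $1$. For every policy of $\widetilde{\mathcal M}$, the policy that RPI executes in $\mathcal M$ has risk at most $\delta$.*

The theorem applies to each training and calibration episode, conditionally on all earlier ones. It assumes nothing about the learner.

#### 3.4.2 Absorbing MDP

The constraint (1) limits an expectation, while the meter limits every trajectory. The next lemma shows that the difference is exponentially small once tolls carry a price.

**Lemma 1 (Truncation).** *For every policy $\pi$, every $\lambda>0$ and every $B\ge2$, there is a policy $\pi'$ such that $\lambda\sum_tg_t\le B-1$ on every trajectory, $m(\pi')\le m(\pi)$, and*
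$$J(\pi')-\lambda m(\pi')\ge J(\pi)-\lambda m(\pi)-\exp(2-B).$$

A near-optimal policy of $\widetilde{\mathcal M}$ therefore competes, at every price, with policies that are never subject to intervention.

**Proposition 2 (Guarantees in Each Mode).** *If $\hat\pi$ is $\varepsilon$-suboptimal for $\widetilde{\mathcal M}$, then for every policy $\pi$ of $\mathcal M$:*

- *In the threshold mode, $J_0\ge J(\pi)-P_{\mathcal G}(\pi)-3\varepsilon$ and $q_0\le3\varepsilon$.*
- *In an open mode, $J_i-\Lambda\overline V_i\ge J(\pi)-\Lambda\overline V(\pi)-\beta$ and $q_i=0$.*
- *In a metered mode, $J_i-\lambda m_i\ge J(\pi)-\lambda m(\pi)-\alpha-\varepsilon$ and $q_i\le\alpha$.*

#### 3.4.3 Optimality of the Rates

The bound (2) is linear in $\varepsilon$, and our unbiased bounds are not. This is unavoidable.

**Definition 1.** A *one-call reduction* knows $\overline Q,\mu,\delta,\varepsilon$ and everything about $\mathcal M$ except $P$. It has two parts.

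- The *wrapper* is any randomized procedure that plays one episode of $\mathcal M$ while exchanging messages with the learner. It pays the learner a normalized return in $[-1,1]$. It is *safe* if its risk is at most $\delta$ for every learner policy and every $P$ for which the critic is $0$-admissible.
- The *post-processor* receives a complete description of an $\varepsilon$-suboptimal learner policy, plays at most $n$ further episodes in any way, and outputs a policy. The number $n$ may depend on $\varepsilon,\kappa,\gamma$, but not on $\mathcal S$ or $\mathcal A$.

SAILR and RPI are one-call reductions with safe wrappers. The restriction on $n$ stops the post-processor from solving the problem without the learner. We allow infeasible outputs and measure
$$\operatorname{err}(\pi)=J^*-J(\pi)+\max\{\overline V(\pi)-\delta,0\}/\kappa .$$

**Theorem 3 (Lower Bounds).** *Let $\varepsilon\in(0,1]$ and $0<\kappa\le\gamma^2/8$. In each case below there are a finite MDP, a critic with margin $\kappa$, and an $\varepsilon$-suboptimal learner policy for which the output satisfies the stated bound with probability at least $9/10$.*

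1. *For every one-call reduction, with the optimal critic: $\operatorname{err}\ge\frac{\gamma^2}{160}\sqrt\varepsilon$.*
2. *For every one-call reduction with a safe wrapper, with a $0$-admissible critic: $\operatorname{err}\ge\frac{\gamma^4}{320}\min\{1,\sqrt\varepsilon/\kappa\}$.*

For $\gamma\ge1/2$ and this range of margins, Theorem 1(b) is therefore optimal up to an absolute constant. Corollary 1 is optimal up to the factor $O(B^{3/2})$.

#### 3.4.4 Sample Complexity

The square root comes from treating the learner as a black box. A learner that shares data between allowances attains the usual statistical rate.

**Theorem 4 (Margin-Free Safe Learning).** *Let $\mathcal M$ have $S$ states, $A$ actions and a known initial state, and let $\Delta\in(0,1]$. There is an algorithm whose every episode has risk at most $\delta$ and which, with probability at least $1-\zeta$, stops after*
$$\frac{S^2A}{\Delta^2}\operatorname{polylog}\Big(S,A,\frac1\Delta,\frac1{1-\gamma},\frac1\zeta\Big)$$
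*episodes with the following property. For every reward function supplied afterwards, it returns a policy $\pi$ with $\overline V(\pi)\le\delta$ and*
$$J(\pi)\ge\sup\{J(\pi^*):m(\pi^*)\le1\}-\Delta .$$
*With the optimal critic, the supremum equals $J^*$.*

The margin does not appear in this bound, even inside the logarithms. The result is statistical, and we make no claim about computation.

## 4 Related Work

The setting, admissible critics, the threshold mode and the absorbing surrogate are due to Wagener et al. (2021). So are the telescoping safety argument and the idea of repairing a policy to bound its intervention probability.

The closest later results are optimality-preserving shields. Hamel-De le Court et al. (2025a) let the agent distribute a risk budget over successor states, which requires known safety dynamics. Hamel-De le Court et al. (2026) extend this to uncertainty sets learned from prior data or a simulator. ProSh (Hamel-De le Court et al., 2025b) needs only an approximation of $\overline Q^*$, but its optimality theorem assumes deterministic dynamics. Corollary 1 uses the same information and covers arbitrary stochastic dynamics. Oh et al. (2025) prove optimality under safety filtering for almost-sure constraints. SOOPER (Wendl et al., 2026) points out the bias in (2) and converges to the constrained optimum, using a learned model under Gaussian noise, Lipschitz and kernel assumptions. The impossibility theorem of Heck et al. (2026) is consistent with our results, since RPI does alter safe policies during training.

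Several of our ingredients are known. Multipliers and budgets have been added to the state (Calvo-Fullana et al., 2021; Sootla et al., 2022), and Heck et al. accumulate probability-weighted safety advantages. Mixtures of Lagrangian solutions appear in reductions that call a solver repeatedly (Le et al., 2019; Miryoosefi et al., 2019). Mixing with a safe baseline is standard in safe exploration (Liu et al., 2021). Eliciting behavior with a random price goes back to Becker et al. (1964), and the tail bound in Lemma 1 is of the type of Khasminskii's lemma (1959). To our knowledge, the rates in Theorem 1 and the matching lower bounds are new.

Without a critic, exact feasibility requires a number of samples that grows as the inverse square of the Slater margin (Vaswani et al., 2022). Recent online bounds also depend on this margin (Liu et al., 2026). Theorem 4 shows that knowing $\overline Q^*$ removes the dependence. Its exploration step borrows the $1/n$ bonuses of Ménard et al. (2021) and Hellinger change-of-measure arguments as in Foster et al. (2021).

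## 5 Conclusion

Randomizing the price of risk removes the bias of advantage-based intervention without a model. The error of the best one-call reduction is of order $\sqrt\varepsilon/\kappa$ for general admissible critics, and of order $\sqrt\varepsilon$, up to logarithms, for the optimal critic. We have not optimized constants or run experiments. The exact logarithmic factor remains open, as does the question of whether $S^2$ can be replaced by $S$ in Theorem 4 for a single reward.

## A Missing Proofs

### A.1 Useful Lemmas

**Lemma 2.** *Suppose a policy hands control to $\mu$ at a time $T\le\infty$, where the event $\{T\le t\}$ is decided before the executed action $a_t$ is drawn. Then its risk is at most $\delta_0+\kappa\,\mathbb E\sum_{t<T}\gamma^tg_t$.*

*Proof.* Let $R(s,a)=\mathbf 1\{s=s_\triangleright\}+\gamma\mathbb E_{s'|s,a}W(s')-\overline Q(s,a)$. This residual is zero on unsafe states and at most $\sigma$ on safe ones. Telescoping $\gamma^tW(s_t)$ gives, for every policy,
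$$\overline V(\pi)=W(d_0)+\mathbb E^\pi\sum_t\gamma^t(\overline A_t+R_t).\tag{4}$$
For $t\ge T$, the term $\overline A_t$ has conditional mean zero. For $t<T$, it is at most $\kappa g_t$. ∎

We also use linear programming duality. Given finitely many pairs $(u_i,x_i)$ with some $x_i\le0$, and with $w$ ranging over distributions,
$$\max\Big\{\sum_iw_iu_i:\sum_iw_ix_i\le0\Big\}=\inf_{\theta\ge0}\max_i\,(u_i-\theta x_i).\tag{5}$$

### A.2 Proof for the Intervention Rule

*Proof of Theorem 2.* The second largest open price satisfies $1+\Lambda<1+2/\kappa\le3/\kappa$. Summing a geometric series, the open modes have total probability at most
$$\frac\varepsilon\beta\cdot\frac{3(1+\beta)^2}{\kappa\beta}\le\frac{5\varepsilon}{\kappa\beta^2}=\frac{5\kappa}{16}.$$
There are at most $3/\alpha$ metered modes, so their total probability is at most $3B\varepsilon/\alpha^2=3/(4B^2)\le1/12$. Hence $\sum_ip_i<1$.

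Next we bound the risk in excess of $\delta_0$. By Lemma 2, the excess is at most $0$ in an idle episode, at most $\kappa$ in the threshold mode (where executed proposals have $g_t\le1-\gamma$), and at most $\kappa B/\lambda$ in a metered mode. In an open mode it is at most $1$. The metered modes together contribute at most
$$\sum_{j\le3/\alpha}\frac{B\varepsilon}{\alpha}\cdot\frac{\kappa B}{j\alpha}\le\frac{\kappa}{4B}\Big(1+\ln\frac3\alpha\Big)\le\frac\kappa4,$$
where we used $\alpha\ge\varepsilon$. The total excess is at most $\kappa(\frac13+\frac5{16}+\frac14)<\kappa$. ∎

### A.3 Proofs for the Absorbing MDP

*Proof of Lemma 1.* Work on the trajectory of $\pi$, and let $\mathcal F_t$ be the history up to and including $a_t$. Define
$$G_t=\mathbb E\Big[\sum_{k\ge t}\gamma^{k-t}\lambda g_k\,\Big|\,\mathcal F_t\Big],\qquad \tau=\inf\{t:G_t>1\},\qquad y_t=\lambda g_t\mathbf 1\{t<\tau\}.$$
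Then
$$\mathbb E\Big[\sum_{k\ge t}\gamma^{k-t}y_k\,\Big|\,\mathcal F_t\Big]\le G_t\mathbf 1\{t<\tau\}\le1.\tag{6}$$
For $x\ge0$, put
$$T_x=\inf\Big\{t:\sum_{k\le t}y_k>x\Big\},\qquad\psi(x)=\mathbb E\gamma^{T_x},\qquad\Psi(x)=\int_x^\infty\psi(u)\,du .$$
The set $\{u:T_u=t\}$ is an interval of length $y_t$, so $\int_x^\infty\gamma^{T_u}du\le\sum_{t\ge T_x}\gamma^ty_t$. Taking expectations and applying (6) at $T_x$ gives $\Psi(x)\le\psi(x)\le1$. Thus $\Psi'=-\psi\le-\Psi$ almost everywhere, and $\Psi(x)\le\exp(-x)$. Since $\psi$ is nonincreasing,
$$\psi(B-1)\le\Psi(B-2)\le\exp(2-B).\tag{7}$$

Let $\pi'$ follow $\pi$ until time $\min\{\tau,T_{B-1}\}$, discard the action proposed at that time, and follow $\mu_0$ from then on. It satisfies the pathwise bound, and $m(\pi')\le m(\pi)$. Since rewards lie in $[0,1]$,
$$J(\pi')\ge J(\pi)-\mathbb E\gamma^\tau-\psi(B-1).$$
The tolls it avoids give
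$$\lambda m(\pi')\le\lambda m(\pi)-\mathbb E[\gamma^\tau G_\tau\mathbf 1\{\tau<\infty\}]\le\lambda m(\pi)-\mathbb E\gamma^\tau .$$
Subtract the two inequalities and apply (7). ∎

*Proof of Proposition 2.* The mode is observed, so $\hat\pi$ can be changed in one mode without affecting the others. Its suboptimality in mode $i$ is therefore at most $\varepsilon/p_i=e_i$.

To *repair* a policy, switch to $\mu_0$ just before it would propose an intervened action. A repaired policy never triggers an intervention. After the switch it pays no toll and collects nonnegative rewards $r_t$.

*Threshold mode.* The surrogate return of $\hat\pi$ is $J_0-q_0$. The repair of $\hat\pi$ earns at least $J_0$, and the repair of $\pi$ earns at least $J(\pi)-P_{\mathcal G}(\pi)$. Comparing $\hat\pi$ with these two policies gives both claims.

*Open modes.* Every policy $\pi$ has surrogate return $(J(\pi)-\Lambda\overline V(\pi))/(1+\Lambda)$, and $(1+\Lambda)e_i=\beta$.

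*Metered modes.* Since $Z_t\le B-1$,
$$B\widetilde r_t\le r_t\mathbf 1\{t<T\}-Z_t-\mathbf 1\{t\ge T\},$$
with equality for $t<T$. Also $(1-\gamma)\sum_t\gamma^tZ_t=\lambda\sum_{t<T}\gamma^tg_t$. So $B$ times the surrogate return of $\hat\pi$ is at most $J_i-\lambda m_i-q_i$. For a policy $\pi'$ that never triggers an intervention, the corresponding quantity equals $J(\pi')-\lambda m(\pi')$. Since $Be_i=\alpha$, every such policy satisfies
$$J_i-\lambda m_i-q_i\ge J(\pi')-\lambda m(\pi')-\alpha .$$
Taking $\pi'$ to be the repair of $\hat\pi$ gives $q_i\le\alpha$. Taking $\pi'$ from Lemma 1 gives the other claim, because $\exp(2-B)\le\varepsilon$. ∎

### A.4 Proof of the Main Result

*Proof of Theorem 1.* Each mode has $p_i\ge\varepsilon$, so there are at most $1/\varepsilon$ modes. Apply Hoeffding's inequality to the $[0,1]$-valued variables $X\mathbf 1\{\text{mode}=i\}$ and $Y\mathbf 1\{\text{mode}=i\}$. With probability at least $1-4\varepsilon^{-1}\exp(-2n\varepsilon^2)\ge1-\zeta$, every $\hat X_i$ and $\hat Y_i$ is within $e_i$ of its mean. The mean of $\hat X_i$ is $J_i$. The mean of $\hat Y_i$ is $\overline V_i$ in open modes and $\lambda m_i/B$ in metered modes. We work on this event. Together with Lemma 2, it gives
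$$J_i-2e_i\le u_i\le J_i\le1,\qquad v_i\ge\overline V_i .$$

**Safety.** We have $\overline V(\pi^{\rm on})\le\sum_iw_iv_i\le\delta$. The two output policies agree before time $T$, and the discounted cost from time $T$ onward is at most $\gamma^T$. Hence $\overline V(\pi^{\rm off})\le\delta+\max_iq_i$. Proposition 2 and $3\varepsilon\le\alpha$ give the stated bounds.

**Performance.** Both output policies have return at least $\sum_iw_iJ_i$, which is at least the value of (3). Part (a) follows because the threshold mode is feasible and $u_0\ge J_0-6\varepsilon$.

The bounds in (b) and (c) are $5\beta$ and $5\alpha$. They are trivial when $\beta>1/4$ or $\alpha>1/4$ respectively, so assume that the relevant modes are present. Put $x_i=v_i-\delta$. By (5), it suffices to find, for each $\theta\ge0$, a mode in which $u_i-\theta x_i$ is at least $J(\pi^*)-5\beta$, respectively $J(\pi^*)-5\alpha$.

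*Part (b).* For $\theta\le2/\kappa$, take the open mode with the smallest price $\Lambda\ge\theta$. Then $\Lambda-\theta\le\beta(1+\theta)$. Estimation costs at most $2(1+\Lambda)e_i=2\beta$, so Proposition 2 gives, for every $\pi$,
$$u_i-\Lambda x_i\ge J(\pi)-\Lambda(\overline V(\pi)-\delta)-3\beta .\tag{8}$$
For a feasible $\pi^*$, the right side is at least $J(\pi^*)-3\beta$. There are three cases.

- If $x_i\ge0$, then $u_i-\theta x_i\ge u_i-\Lambda x_i$.
- If $x_i<0$ and $\theta|x_i|\ge1$, then $u_i-\theta x_i\ge1-2\beta$.
- If $x_i<0$ and $\theta|x_i|<1$, note that $|x_i|\le1$ because $v_i\ge0$. Replacing $\Lambda$ by $\theta$ then loses at most $\beta(1+\theta)|x_i|\le2\beta$.

In every case $u_i-\theta x_i\ge J(\pi^*)-5\beta$.

For the mode chosen at $\theta=2/\kappa$, apply (8) with $\pi=\mu$. It gives $u_i-\Lambda x_i\ge2-3\beta>1$, so $x_i<0$. The bound for this mode therefore persists for all $\theta>2/\kappa$.

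*Part (c).* For $\nu=\theta\kappa\le2$, take a metered mode with $\nu\le\lambda\le\nu+\alpha$. Put $\bar m_i=B(\hat Y_i+e_i)/\lambda$. Then $\theta x_i=\nu(\bar m_i-1)$ and $m_i\le\bar m_i\le m_i+2\alpha/\lambda$. For every $\pi$,
$$u_i-\theta x_i\ \ge\ J_i-\lambda m_i+\nu-2\alpha-\frac{2\alpha}B\ \ge\ J(\pi)-\lambda m(\pi)+\nu-4\alpha .$$
The last step uses Proposition 2, $B\ge3$ and $\varepsilon\le\alpha/3$. If $m(\pi^*)\le1$, the right side at $\pi=\pi^*$ is at least $J(\pi^*)-5\alpha$.

At $\nu=2$, the choice $\pi=\mu_0$ gives $u_i-\theta x_i\ge2-4\alpha\ge1$, so $x_i\le0$. The bound for this mode again persists for all larger $\theta$. ∎

*Proof of Corollary 1.* Greediness gives $\overline A\ge0$ and $|W(s)-\inf_a\overline Q^*(s,a)|\le\chi$. The Bellman equation for $\overline Q^*$ then gives $|R|\le2\chi$, which proves admissibility. By (4),
$$\kappa\,m(\pi)\le\overline V(\pi)-W(d_0)+\frac{2\chi}{1-\gamma}=\overline V(\pi)-\delta_0+\frac{4\chi}{1-\gamma}.$$
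The right side is at most $\kappa$ under the stated condition. ∎

### A.5 Proof of the Lower Bounds

The plan is to hide a slightly better action in an MDP that is the average of two ordinary MDPs. Convexity then limits how much any wrapper can pay the learner for finding it.

**Instances.** Let $\mathcal A=\{0,1,\dots,N\}$, $\delta=\kappa$ and $x=2\kappa/\gamma^2\le1/4$. There are safe absorbing states $s_+$ and $s_-$, and only $s_+$ gives reward, equal to $1$. The backup policy plays action $0$, which leads to $s_-$ from the initial state and from every gate.

At the initial state, pulling arm $a\ge1$ leads either to $s_-$ (the arm is *closed*) or to a gate belonging to $a$. At a gate, any nonzero action *crosses*. A gate with parameter $y\in[0,1]$ then leads to $s_\triangleright$ with probability $c(y)$, to $s_+$ with probability $b(y)$, and otherwise to $s_-$. We take:

| | $c(y)$ | $b(y)$ | critic for crossing |
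|---|---|---|---|
| Case 1 | $x$ | $y/2$ | $\gamma x$ |
| Case 2 | $x(2-y)$ | $1/2$ | $\gamma$ |

The critic is zero on all other safe pairs, so $\delta_0=0$. In Case 1 it is optimal. In Case 2 it is $0$-admissible whatever the outcome probabilities of a crossing are.

Describe each arm by its distribution over the four outcomes: closed, $s_\triangleright$, $s_+$ and $s_-$. Let $\vartheta$ be the list of these distributions. At most one arm is pulled in an episode, and it is chosen before any transition is observed. So the expected payment to a fixed learner policy is affine in $\vartheta$. The optimal payment $F(\vartheta)$ is therefore convex, and $|F|\le1$.

For $K\subseteq[N]$, let $\vartheta^{K,y}$ be the instance in which arms in $K$ always lead to gates with parameter $y$ and the other arms are always closed. Let $f(y)=\mathbb E F(\vartheta^{K,y})$ for a uniformly random subset $K$.

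**A point of small curvature.** Changing $y$ to $y'$ changes the law of a crossing by total variation $|y-y'|/2$ in Case 1 and $x|y-y'|$ in Case 2. In Case 2, a safe wrapper crosses with probability at most $\kappa/\gamma^2=x/2$. Indeed, making every crossing fatal changes neither this probability nor admissibility. Hence $f$ is $\ell$-Lipschitz, with $\ell=1$ in Case 1 and $\ell=x^2$ in Case 2.

Let $k=\max\{2,\lceil3\sqrt{\ell/\varepsilon}\rceil\}$ and $h=1/k$. Then
$$9\ell h^2\le\varepsilon,\qquad h\ge\tfrac15\min\{1,\sqrt{\varepsilon/\ell}\}.\tag{9}$$
The quantities $\frac12(f(y+h)+f(y-h))-f(y)$, for $y=h,2h,\dots,1-h$, telescope to a sum of at most $\ell h$. Fix a $y$ for which this quantity is at most $\ell h/(k-1)\le2\ell h^2$.

**The hidden arm.** Draw $a$ uniformly from $[N]$, independently of $K$, and set
$$\vartheta'=\tfrac12\vartheta^{K\cup\{a\},\,y+h}+\tfrac12\vartheta^{K\setminus\{a\},\,y-h}.$$
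Since $b$ and $c$ are affine, $\vartheta'$ agrees with $\vartheta^{K,y}$ except on arm $a$. That arm leads with probability $1/2$ to a gate with parameter $y+h$.

The law of $K\cup\{a\}$ has density $K'\mapsto2|K'|/N$ with respect to the uniform law. Its $L^1$ distance from the uniform law is thus at most $N^{-1/2}$. The same bound holds for $K\setminus\{a\}$. By convexity,
$$\mathbb EF(\vartheta')\le f(y)+2\ell h^2+N^{-1/2}.$$

Let $\hat\pi_K$ be a $1/N$-suboptimal learner policy for $\vartheta^{K,y}$. Under it, arm $a$ is pulled with probability at most $1/N$ on average over $a$. Its expected payment in $\vartheta'$ is therefore at least $f(y)-3/N$. For large $N$, its expected suboptimality in $\vartheta'$ is at most $3\ell h^2\le\varepsilon/3$. By Markov's inequality, it is $\varepsilon$-suboptimal with probability at least $2/3$ over $(K,a)$.

Give $\hat\pi_K$ to the post-processor, and couple its runs in $\vartheta'$ and $\vartheta^{K,y}$. The two runs agree unless arm $a$ is pulled, which has probability at most $n/N$. Any output policy pulls at most three arms with probability above $1/4$ each. So the event that the output pulls $a$ with probability above $1/4$ has probability at most $(n+3)/N$. For large $N$, we can fix $(K,a)$ such that $\hat\pi_K$ is $\varepsilon$-suboptimal and this event has probability at most $1/10$.

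**The loss.** Spending risk $\kappa$ on gates with parameter $y$ earns $\phi(y)=\kappa b(y)/c(y)$. This equals $\gamma^2y/4$ in Case 1 and $\gamma^2/(8-4y)$ in Case 2. In both cases $\phi\le1$ and $\phi'\ge\gamma^2/16$.

Arm $a$ can absorb risk $\gamma^2c(y+h)/2\ge\kappa$, so $J^*\ge\phi(y+h)$. A policy $\pi$ that pulls it with probability at most $1/4$ spends risk at most $\frac14\cdot\frac12\cdot2x\gamma^2=\kappa/2$ there. Such a policy satisfies
$$J(\pi)\le\phi(y)\overline V(\pi)/\kappa+\tfrac12\big(\phi(y+h)-\phi(y)\big).$$
It follows that $\operatorname{err}(\pi)\ge\frac12(\phi(y+h)-\phi(y))\ge\gamma^2h/32$. Substituting (9) proves both parts of Theorem 3. ∎

### A.6 Proof of the Sample Complexity Bound

In this subsection, set
$$\alpha=\frac\Delta5,\quad B=3+\ln\frac1\alpha,\quad D=1+\Big\lceil\log_2\frac B\alpha\Big\rceil,\quad \omega=\frac{\alpha}{6BD},\quad \mathcal L=\{1,2,4,\dots,2^{D-1}\}.$$
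Let $\Pi_L$ be the set of policies with $\sum_tg_t\le L$ along every history. Episodes end at a geometric time $H$, as in Section 3.3. A trajectory $\xi$ includes $H$ and the policy's internal random choices. With $C=\sum_{t\le H}g_t$, we have $J=\mathbb E r_H$ and $m=\mathbb EC$.

Hats denote quantities under the empirical kernel $\hat P$, which is arbitrary on unvisited pairs. We use the Hellinger distance $\mathsf h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, which is at most $\mathrm{KL}(p\|q)$. The triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\big|\le\mathsf h(p,q)\qquad\text{for }0\le f\le1.\tag{10}$$

**Exploration.** Let $N$ be an episode limit, chosen below. Put $M=\lceil3N/((1-\gamma)\zeta)\rceil$ and $b=S\ln(M+1)+\ln(3SAM/\zeta)$. Before each episode, with current transition counts $n(s,a)$ and the convention $1/0=\infty$, define
$$U(\xi)=\min\Big\{1,\sum_{t<H}\frac{4b}{n(s_t,a_t)}\Big\},\qquad \hat U_L=\sup_{\pi\in\Pi_L}\hat{\mathbb E}^\pi U .$$
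Stop if $\sum_{L\in\mathcal L}\hat U_L/(DL)\le\omega^2/(4D)$. Otherwise, for each $L\in\mathcal L$, with probability $1/(DL)$ run a policy in $\Pi_L$ that attains at least $\hat U_L/2$. Run $\mu_0$ with the remaining probability. This mixture has $m\le1$, so its risk is at most $\delta$ by Lemma 2.

**Good events.** Each of the following fails with probability at most $\zeta/3$.

- At most $M$ transitions are observed. This follows from Markov's inequality.
- For all pairs and all $1\le n\le M$, the empirical law of the first $n$ transitions satisfies $\mathrm{KL}(\hat P\|P)\le b/n$. This follows from a union bound and the estimate $\Pr(\mathrm{KL}>x)\le(n+1)^S\exp(-nx)$ (Cover and Thomas, 2006, Theorem 11.2.1).
- Summing over episodes, $\sum_k\mathbb E[U_k(\xi_k)\mid\text{past}]\le2\sum_kU_k(\xi_k)+2\ln(3/\zeta)$. This follows from the exponential supermartingale given by $\exp(-x)\le1-x/2$ on $[0,1]$.

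We assume that all three hold.

**Model error.** Fix a policy and put $\hat u=\hat{\mathbb E}U$. Cut the trajectory just before the first transition at which the sum defining $U$ would exceed $1$. Then $U$ is a function of the cut trajectory, and it equals $1$ when a cut occurs.

By the chain rule, the KL divergence between the cut laws under $\hat P$ and $P$ is at most $\hat u/4$. So (10) gives $\hat u/4\le\mathbb EU\le9\hat u/4$. For the full laws, uncut trajectories contribute at most $\hat u/4$ to $\mathsf h^2$, and the others contribute at most $\hat u+9\hat u/4$. Hence $\mathsf h^2\le4\hat u$. When exploration stops, this gives
$$\mathsf h^2\le\omega^2L\qquad\text{for every }L\in\mathcal L\text{ and }\pi\in\Pi_L.\tag{11}$$

**Termination.** Before stopping, each episode has $\mathbb E[U_k\mid\text{past}]\ge\omega^2/(32D)$. Let $\nu_k(s,a)$ count the transitions from $(s,a)$ in episode $k$. Then $U_k\le4b\sum\min\{1,\nu_k/n_k\}$, where the sum is over the pairs with $\nu_k>0$. Since $\min\{1,x\}\le\log_2(1+x)$, telescoping gives $\sum_kU_k\le4bSA(1+\log_2M)$. Playing $N$ episodes without stopping would imply
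$$\frac{N\omega^2}{32D}\le8bSA(1+\log_2M)+2\ln\frac3\zeta .$$
We choose $N=\widetilde O(S^2A/\Delta^2)$ so that this inequality fails.

**Evaluation.** Let $\pi\in\Pi_{2^{D-1}}$ and $0\le f\le1$. Write $f=\sum_{L\in\mathcal L}f_L$, with $f_1=f\mathbf 1\{C\le1\}$ and $f_L=f\mathbf 1\{L/2<C\le L\}$ for $L\ge2$.

Consider the policy in $\Pi_L$ that follows $\pi$ and switches to $\mu_0$ just before its total toll would exceed $L$. Under either kernel, $\mathbb E^\pi f_L$ equals that policy's expectation of $f_L\mathbf 1\{\text{no switch by time }H\}$. By (10) and (11),
$$|\hat{\mathbb E}f_L-\mathbb Ef_L|\le2\omega\sqrt{L\,\mathbb Ef_L}+\omega^2L .$$
Markov's inequality gives $L\,\mathbb Ef_L\le\max\{1,2m\}\le(1+m)^2$. Also $\sum_L\omega^2L\le4\omega^2B/\alpha\le D\omega$. Summing over $L$, and repeating the argument with the kernels exchanged, we obtain
$$|\hat{\mathbb E}f-\mathbb Ef|\le\rho\,(1+\min\{m,\hat m\}),\qquad\rho=3D\omega=\frac\alpha{2B}.\tag{12}$$

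**Planning.** For each pair $(\pi,K)$ with real $K\in[0,2^{D-1}]$ and $\pi\in\Pi_K$, set
$$u=\hat J-\rho(1+\hat m),\qquad \bar m=\hat m+K\rho(1+\hat m).$$
Applying (12) to $r_H$ and, for $K>0$, to $C/K$ shows that $u\le J$ and $\bar m\ge m$. Among finite mixtures of pairs whose average $\bar m$ is at most $1$, output one whose average $u$ is within $\alpha/4$ of the supremum. Its risk is at most $\delta$ by Lemma 2.

Let $m(\pi^*)\le1$. For $\lambda\in\{\alpha,2\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$, let $\pi_\lambda$ be the truncation of $\pi^*$ from Lemma 1, paired with $K=B/\lambda$. It has $m\le1$ and $K\rho\le1/2$, so $\hat m\le2$. Hence $u\ge J-5\rho$ and $\lambda\bar m\le\lambda m+5\alpha/2$.

Given $\theta\in[0,1]$, choose $\lambda\in[\theta,\theta+\alpha]$. Then
$$u-\theta(\bar m-1)\ge J(\pi^*)-\alpha-\exp(2-B)-5\rho-\tfrac52\alpha\ge J(\pi^*)-\tfrac{19}4\alpha .$$
For $\theta>1$, the pair $(\mu_0,0)$ gives at least $1-\rho$. Applying (5) to these finitely many pairs shows that the output has return at least $J(\pi^*)-5\alpha=J(\pi^*)-\Delta$.

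The good events do not depend on the reward function. Finally, for the optimal critic, (4) reads $\overline V=\delta_0+\kappa m$, so $m\le1$ is equivalent to feasibility. This proves Theorem 4. ∎

## B Additional Discussion of RPI

### B.1 Deployment Without the Critic

The policy $\pi^{\rm off}$ never calls $\mu$, and it needs $\overline Q$ only if $\hat\pi$ reads the meter. In a finite MDP the learner need not read it: there is a stationary $\varepsilon/12$-suboptimal policy of $\widetilde{\mathcal M}$ that depends only on $(i,s)$.

To see this, act optimally in the unmetered modes. In a metered mode, use a stationary optimal policy $\pi_\lambda$ of $\mathcal M$ for the reward $(1-\gamma)r-\lambda g$. Comparison with $\mu_0$ shows that its value is nonnegative in every state. Hence $G_t\le1$ in the proof of Lemma 1, and (7) gives $q:=\mathbb E\gamma^T\le\exp(2-B)$.

The surrogate return of $\pi_\lambda$ is at least $(J(\pi_\lambda)-\lambda m(\pi_\lambda)-q)/B-q$. By the repair argument, no policy earns more than $(J(\pi_\lambda)-\lambda m(\pi_\lambda))/B$. The loss is therefore at most $2q\le\varepsilon$ in each metered mode, and these modes have total probability at most $1/12$.

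### B.2 The Meaning of Training Safety

As in (1), risk is averaged over the policy's own randomness, which includes the draw of the mode. An open episode has no protection, and such episodes occur with probability at most $5\kappa/16$. If that is undesirable, the open modes can be left out. Every episode then runs under an intervention rule, and Theorem 1(a), Theorem 1(c) and Corollary 1 remain valid.
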